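# The Price of Quadratic Termination: Optimal Complexity of Conjugate Gradient Methods for Large-Scale Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the best dimension-free worst-case iteration count, on nonconvex functions with Lipschitz gradient, of deterministic line search methods that terminate in $n$ steps on strictly convex quadratics and compute their directions from data at the iterates. Let $N=L\Delta/\varepsilon^2$ be the order of the steepest descent bound. Under the standard Wolfe conditions with Armijo parameter at most $1/2$, the optimal count has order $N^2$. It is attained by the self-adjusting hybrid spectral conjugate gradient method. Under global exact line search, the optimal count is exponential in $N$ if the directions do not use function values, and linear in $N$ if they may. The hard problems have dimension proportional to the number of iterations.

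## 1. Introduction

We study the problem

$$\min\{f(x)\mid x\in\mathbb R^n\},\tag{1}$$

where $f$ need not be convex, and its gradient $g$ and the starting point $x_1$ satisfy

$$\|g(x)-g(y)\|\le L\|x-y\|\quad\forall x,y\in\mathbb R^n,\qquad f(x_1)-\inf f\le\Delta.\tag{2}$$

A line search method generates

$$x_{k+1}=x_k+\alpha_kd_k.\tag{3}$$

Write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$, and $y_k=g_{k+1}-g_k$. Conjugate gradient methods take $d_{k+1}=-g_{k+1}+\beta_{k+1}d_k$, for example with

$$\beta_{k+1}^{\rm HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k},\qquad \beta_{k+1}^{\rm DY}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k}.\tag{4}$$

Dai and Yuan [1] proved global convergence of the hybrid HSDY formula $\max\{0,\min\{\beta^{\rm HS},\beta^{\rm DY}\}\}$, and Dai [2] discovered a self-adjusting property of the DY method. Qiu, Cui, Xue, and Yu [3] extended both results to their DS-HSDY method. It adds a spectral scaling and uses function values through the conjugacy condition of [4]. Two questions lie behind this work. How good can a conjugate gradient formula be on general functions? Can function values make it better?

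Earlier results give partial information. With further conditions, quadratic termination implies local $n$-step quadratic convergence [5]. Globally, individual methods can fail [6]. Diao [7] gave a planar counterexample, for arbitrary Wolfe constants, to all methods that enforce $d_{k+1}^Ty_k=0$ after every exact step. That class excludes DY and the hybrids. Das Gupta et al. [8] bounded the worst case of two classical formulas on strongly convex functions. Nonconvex complexity bounds were obtained in [9] with restart tests that may also fire on quadratics. Neumaier, Kimiaei, and Azmi [10] combine quadratic termination with an $O(\varepsilon^{-2})$ bound, using restarts and a different line search. For fixed $n$ such a combination is always possible, since one can switch to steepest descent after $n$ steps. Here we seek bounds that are uniform in $n$, and we optimize over all formulas.

A *rule* is a deterministic map that assigns a descent direction $d_k$ to each history $(x_i,f_i,g_i)_{i\le k}$ with $g_k\ne0$, in every dimension. A formula that can break down is completed by taking $-g_k$ in that event. No continuity, memory limit, or linear span condition is imposed. A rule is *gradient-only* if it ignores the values $f_i$. It has *quadratic termination* if, with exact steps, it minimizes every strictly convex quadratic on $\mathbb R^n$ from every starting point in at most $n$ steps. The classical conjugate gradient formulas, the hybrids above, and BFGS all have this property.

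We consider three line searches.

- **(G)** $\alpha_k$ is a global minimizer of $f(x_k+\alpha d_k)$ over $\alpha\ge0$.
- **(F)** $\alpha_k$ is the first positive stationary point of this function.
- **(W)** $\alpha_k>0$ satisfies, for fixed $0<\rho\le1/2$ and $\rho<\sigma<1$,

$$f_{k+1}-f_k\le\rho\, g_k^Ts_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k.\tag{5}$$

An *unsuccessful run of length* $K\ge1$ consists of $K$ admissible steps with $\|g_k\|\ge\varepsilon$ for all $k\le K+1$. The *complexity* of a rule is the supremum of these lengths over all dimensions, all problems satisfying (2), and all admissible steps. It counts line searches, not the evaluations inside them. Steepest descent has complexity $O(N)$, where

$$N=L\Delta/\varepsilon^2.\tag{6}$$

Our main result is Table 1.

**Table 1:** Least complexity among rules with quadratic termination, as $N\to\infty$. Constants depend only on $\rho$ and $\sigma$.

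| Line search | Gradient-only rules | All rules |
|---|---|---|
| (G) | $\exp\Theta(N)$ | $\Theta(N)$ |
| (F) | $\exp\Theta(N)$ | $\Theta(N^2)$ |
| (W) | $\Theta(N^2)$ | $\Theta(N^2)$ |

Under (W), quadratic termination therefore squares the steepest descent bound, and no rule improves on the order attained by HSDY. Under exact searches, function values give an exponential improvement. If the $p$th derivative is also Lipschitz, we show that the optimal order under (W) is $\varepsilon^{-2-2/p}$. All the upper bounds are attained by the following scheme.

**Algorithm 1** (hybrid spectral method with an optional test).

*Data.* A point $x_1$ and $\varepsilon>0$. Put $d_1=-g_1$, $\delta_1=1$, and $k=1$.

*Step 1.* Compute $x_{k+1}$ by the line search. Stop as soon as an iterate has gradient norm below $\varepsilon$.

*Step 2.* Choose $\mu_k\ge0$ and $\delta_{k+1}>0$. Put $y_k^*=y_k+\mu_ks_k$ and

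$$\beta_{k+1}=\frac{\max\{0,\min\{\|g_{k+1}\|^2,\;g_{k+1}^Ty_k^*\}\}}{d_k^Ty_k^*}.\tag{7}$$

*Step 3 (optional).* Reset $\beta_{k+1}=0$ unless

$$f_k-f_{k+1}\ge-g_k^Ts_k\left(\frac14+\frac{\max\{g_{k+1}^Tg_k,0\}}{\|g_k\|^2}\right).\tag{8}$$

*Step 4.* Put $d_{k+1}=(-g_{k+1}+\beta_{k+1}d_k)/\delta_{k+1}$, increase $k$, and return to Step 1.

Without Step 3, the choice $\mu_k=0$, $\delta_{k+1}=1$ is HSDY. The DS-HSDY method takes

$$\delta_{k+1}=\frac{s_k^Ty_k}{\|s_k\|^2},\quad \mu_k=\frac{\max\{\vartheta_k,0\}}{\|s_k\|^2},\quad \vartheta_k=2(f_k-f_{k+1})+(g_k+g_{k+1})^Ts_k.\tag{9}$$

In [3] the function difference is printed with the opposite sign. Our results cover either sign.

On a strictly convex quadratic with exact steps, both methods have $\mu_k=0$ and generate the linear conjugate gradient iterates. There $f_k-f_{k+1}=-g_k^Ts_k/2$ and $g_{k+1}^Tg_k=0$, so (8) holds. Hence both have quadratic termination, with or without Step 3. The test (8) combines Armijo's inequality with an orthogonality measure like that in Powell's restart [11].

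Section 2 sharpens the self-adjusting property. Sections 3 and 4 prove the upper and lower bounds, and Section 5 concludes.

## 2. Self-Adjusting Property

In Sections 2 and 3 we consider an unsuccessful run of Algorithm 1 of length $K$. For (G) and (F) we set $\sigma=0$. Define

$$u_k=\frac{d_k}{-g_k^Td_k},\qquad q_k=\|u_k\|^2,\qquad \gamma_k=-\frac{\delta_kg_k^Td_k}{\|g_k\|^2},\qquad \lambda_k=\frac{\beta_{k+1}}{\beta_{k+1}^{\rm DY}}.$$

Put $b_k=-g_k^Ts_k$, so that $s_k=b_ku_k$. The next lemma refines the recursion for $q_k$ in [1–3]. Its essential feature is the first sum in (11), which records the effect of truncating the DY parameter.

**Lemma 2.** *Every $d_k$ is a descent direction, and $0\le\lambda_k\le1$. There are $\xi_k\in[0,1]$ with $1-\xi_k\ge(1-\sigma)(1-\lambda_k)$ such that*

$$u_{k+1}=\xi_ku_k-\frac{g_{k+1}}{\gamma_{k+1}\|g_{k+1}\|^2},\tag{10}$$

$$q_k+\sum_{i<k}(1-\xi_i^2)q_i+\sum_{i\le k}\frac{(1-1/\gamma_i)^2}{\|g_i\|^2}=\sum_{i\le k}\frac1{\|g_i\|^2}\le\frac{k}{\varepsilon^2}.\tag{11}$$

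*Under (G) and (F), $\gamma_k=1$.*

*Proof.* Suppose $d_k$ is a descent direction, and let $l=g_{k+1}^Td_k/g_k^Td_k\le\sigma$. Then

$$d_k^Ty_k^*\ge d_k^Ty_k=(1-l)(-g_k^Td_k)>0,$$

so $0\le\lambda_k\le1$. Step 4 reads

$$\delta_{k+1}d_{k+1}=-g_{k+1}+\frac{\lambda_k\|g_{k+1}\|^2}{1-l}u_k.$$

Since $g_{k+1}^Tu_k=-l$, we obtain

$$\gamma_{k+1}=1-\lambda_k+\frac{\lambda_k}{1-l}\in\Big(0,\frac1{1-\sigma}\Big].$$

This proves descent by induction, and gives $\gamma_{k+1}=1$ when $l=0$. It also gives (10) with

$$\xi_k=\frac{\lambda_k}{(1-l)\gamma_{k+1}}=1-\frac{1-\lambda_k}{\gamma_{k+1}},$$

which has the stated bounds. Move the gradient term in (10) to the left, take squared norms, and use $g_{k+1}^Tu_{k+1}=-1$. The result is

$$q_{k+1}+\frac{(1-1/\gamma_{k+1})^2}{\|g_{k+1}\|^2}=\xi_k^2q_k+\frac1{\|g_{k+1}\|^2}.$$

Summation gives (11), because $q_1=\|g_1\|^{-2}$ and $\gamma_1=1$. □

When there is little truncation, the gradient must have changed substantially. The first inequality below is a form of Property (∗) of Gilbert and Nocedal [12].

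**Lemma 3.** *For $k\le K$,*

$$\lambda_k\le\frac{\|y_k\|}{\|g_{k+1}\|},\qquad \cos\angle(g_k,g_{k+1})\le(1-\lambda_k)\Big(1+\frac{2\|g_{k+1}\|}{\|g_k\|}\Big).\tag{12}$$

*Proof.* Both claims are trivial if $\lambda_k=0$. Otherwise let $\omega=s_k^Ty_k/s_k^Ty_k^*\in(0,1]$ and $\hat y=\omega y_k^*$. By (7),

$$\lambda_k=\min\{\omega,\;g_{k+1}^T\hat y/\|g_{k+1}\|^2\}.$$

Since $\omega\mu_k\|s_k\|^2=(1-\omega)s_k^Ty_k$, we have $\hat y=\omega y_k+(1-\omega)\Pi y_k$, where $\Pi$ is the orthogonal projector onto $\mathbb Rs_k$. Thus $\|\hat y\|\le\|y_k\|$, which proves the first claim. Also $\|\hat y-y_k\|\le(1-\lambda_k)\|y_k\|$, so

$$\lambda_k\|g_{k+1}\|^2\le\|g_{k+1}\|^2-g_{k+1}^Tg_k+(1-\lambda_k)\|g_{k+1}\|(\|g_{k+1}\|+\|g_k\|).$$

Rearranging proves the second claim. □

## 3. Global Complexity

Below, $C$ denotes constants depending only on $\rho$ and $\sigma$, and $C_p$ may also depend on $p$. By (2), $\|g_k\|^2\le2L(f_k-\inf f)$. Hence

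$$\varepsilon\le\|g_k\|\le\sqrt{2N}\,\varepsilon,\qquad N\ge1/2.\tag{13}$$

We also use Zoutendijk's estimate

$$f_k-f_{k+1}\ge\frac{c_0}{Lq_k},\tag{14}$$

where $c_0=\rho(1-\sigma)$ under (W) and $c_0=1/2$ otherwise. Under (W), it follows from $(1-\sigma)b_k\le s_k^Ty_k\le Lb_k^2q_k$. For (G) and (F), the derivative of $b\mapsto f(x_k+bu_k)$ is at most $-1+Lq_kb$, and we integrate over $[0,1/(Lq_k)]$.

**Lemma 4.** *For $\eta\in(0,1)$ and $r,\rho'>0$,*

$$\#\{k\le K:\lambda_k\le1-\eta\}\le C\sqrt{KN/\eta},\tag{15}$$

$$\#\{k\le K:\|s_k\|\ge r,\ f_k-f_{k+1}\ge\rho'b_k\}\le\frac{\Delta\sqrt K}{\rho'\varepsilon r}.\tag{16}$$

*Proof.* Let $A$ be the set in (15). On $A$ we have $1-\xi_k^2\ge(1-\sigma)\eta$. Thus (11) at index $K+1$ and (14) give

$$\sum_{k\in A}q_k\le\frac{2K}{(1-\sigma)\eta\varepsilon^2},\qquad \sum_{k\in A}\frac1{q_k}\le\frac{L\Delta}{c_0}.$$

The Cauchy–Schwarz inequality proves (15). For an index in (16), (11) gives $b_k=\|s_k\|/\sqrt{q_k}\ge r\varepsilon/\sqrt K$. The decreases sum to at most $\Delta$, which proves (16). □

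**Theorem 5.** *Under (2), an unsuccessful run of Algorithm 1 satisfies:*

*(a) $K\le e^{2N}$ under (G) or (F);*

*(b) $K\le CN^2$ under (W), and also under (F) if Step 3 is used;*

*(c) $K\le10N+1$ under (G) if Step 3 is used.*

*Proof.* (a) This is the classical convergence argument. By (11) and (14), $\sum_{k\le K}1/k\le2N$.

(b) If $\lambda_k>1/2$, then (12) gives $\|s_k\|\ge\varepsilon/(2L)$. Moreover, $f_k-f_{k+1}\ge\rho'b_k$, with $\rho'=\rho$ by (5) or $\rho'=1/4$ by (8). Lemma 4 with $\eta=1/2$ yields $K\le C\sqrt{KN}+CN\sqrt K$. The claim follows since $N\ge1/2$.

(c) Suppose step $k\ge2$ passes (8), and put $a=b_k/\|g_k\|^2$. By (10), the point

$$x_{k+1}+ag_k=x_k+b_k\xi_{k-1}u_{k-1}$$

lies on the previous search ray, on which $x_k$ is a global minimizer. Therefore

$$f_k\le f(x_{k+1}+ag_k)\le f_{k+1}+a\,g_{k+1}^Tg_k+\tfrac12La^2\|g_k\|^2.$$

Comparison with (8) gives $a\ge1/(2L)$, and then (8) gives $f_k-f_{k+1}\ge\varepsilon^2/(8L)$.

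The first step, and every step following a failed test, is a steepest descent step. By (14) it decreases $f$ by at least $\varepsilon^2/(2L)$. Hence at most $8N$ steps pass the test and at most $2N+1$ fail it. □

Now suppose also that $\nabla^pf$ is $L_p$-Lipschitz in the operator norm, for some $p\ge2$. Put

$$N_p=\Delta L_p^{1/p}\varepsilon^{-(p+1)/p}.$$

This is the optimal order of complexity for methods with access to $p$ derivatives [13].

**Theorem 6.** *Under this assumption, (2), and (W), an unsuccessful run of Algorithm 1 satisfies*

$$K\le C_p\big(N^{1+1/(2p)}+N_p^2\big).$$

*Proof.* Let $R=(\varepsilon/L_p)^{1/p}$, so $N_p=\Delta/(\varepsilon R)$. If $R<\varepsilon/L$, then $N<N_p$ and Theorem 5(b) suffices. Assume $R\ge\varepsilon/L$, and set

$$m=4p^2,\quad\Gamma=1+2\sqrt m,\quad\kappa=\frac1{32m^2\Gamma},\quad\Lambda=(2N)^{1/(2p)},\quad\eta=\frac1{6\Lambda}.$$

Call step $k$ *regular* if

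$$\lambda_k>1-\eta,\qquad\gamma_k\|g_k\|\ge\varepsilon/\Gamma,\qquad b_k\le\kappa\varepsilon^2/L,\qquad\|s_k\|\le\kappa R.$$

A violation of the second condition contributes at least $4m/\varepsilon^2$ to the second sum in (11). So there are at most $K/(2m)$ such violations. The other violations are counted by (15), (5), and (16). Thus the number of irregular steps is at most

$$\frac K{2m}+C_p\big(\sqrt{KN\Lambda}+N+N_p\sqrt K\big).\tag{17}$$

We show that no $m$ consecutive steps are regular. Then (17) is at least $K/m-1$, and the theorem follows.

Suppose steps $j,\dots,j+m-1$ are regular. By (10), each corresponding $u_i$ is within $m\Gamma/\varepsilon$ of a nonnegative multiple of $u_j$. Since $s_i=b_iu_i$, there are $0=\tau_j\le\dots\le\tau_{j+m}$ with

$$\|x_i-x_j-\tau_iu_j\|\le\frac{m^2\Gamma\kappa\varepsilon}{L}=\frac{\varepsilon}{32L},\qquad\|\tau_iu_j\|\le m\kappa R+\frac{\varepsilon}{32L}\le\frac R{16}.$$

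Let $P$ be the Taylor polynomial of degree $p-1$ of $\tau\mapsto g(x_j+\tau u_j)$ at zero. Then

$$\|g_i-P(\tau_i)\|\le\varepsilon/32+L_p(R/16)^p\le\|g_i\|/8.$$

So $P(\tau_i)\ne0$, and its angle with $g_i$ is at most $\arcsin(1/8)<\pi/24$.

By (13), any $p$ consecutive steps include one with $\|g_{i+1}\|\le\Lambda\|g_i\|$. For such a regular step, (12) gives $\angle(g_i,g_{i+1})\ge\pi/3$, and hence $\angle(P(\tau_i),P(\tau_{i+1}))\ge\pi/4$. The block contains at least $4p$ such steps. Therefore

$$\frac1\pi\sum_{i=j}^{j+m-1}\angle\big(P(\tau_i),P(\tau_{i+1})\big)\ge p.$$

We finish with Crofton's argument. For a uniformly random unit vector $v$, the left side is the expected number of sign changes in the sequence $v^TP(\tau_i)$. A polynomial of degree at most $p-1$ has at most $p-1$ sign changes, a contradiction. □

## 4. Lower Bounds

We construct functions on which a rule sees the same data as on a strictly convex quadratic. That quadratic may have curvature much larger than $L$. First we prove a converse of the classical termination theorem, which restricts how any rule can respond to such data.

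**Lemma 7.** *Let a rule with quadratic termination be applied, with exact steps, to a quadratic with positive definite Hessian $H$. Then $d_k^THd_i=0$ whenever $i<k$ and $g_k\ne0$.*

*Proof.* Write $S_j=\operatorname{span}\{d_1,\dots,d_j\}$. We keep $x_1,f_1,g_1$ fixed and vary $H$. Consider the following properties after $j$ steps.

- $(A_j)$ If $\dim S_j<n$, then $g_1\notin HS_j$.
- $(B_j)$ If $\dim S_j=j$, then $g_{j+1}$ is not orthogonal to $S_j$.
- $(B_j')$ If $\dim S_j=j$, some $w\in S_j$ has $(g_{j+1}^Tw,\;d_{j+1}^THw)\ne(0,0)$.

Since $g_{j+1}\in g_1+HS_j$, property $(A_j)$ implies $g_{j+1}\ne0$ for $j<n$. Together, $(A_n)$ and $(B_n)$ imply $g_{n+1}\ne0$, which contradicts termination.

Suppose $k\le n$ is the first index at which conjugacy fails. Then $(B'_{k-1})$ holds. The earlier directions are conjugate, so $x_k$ minimizes the quadratic on $x_1+S_{k-1}$. As $g_k\ne0$, this affine space does not contain the solution, and $(A_{k-1})$ holds.

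Since $(B_j)$ implies $(B_j')$, it suffices to prove the following claim. If $j<n$ and $(A_j),(B_j')$ hold, then some positive definite Hessian satisfies $(A_{j+1}),(B_{j+1})$.

Put $d=d_{j+1}$. If $d\in S_j$, the same Hessian works. Otherwise let $d'\ne0$ be the component of $d$ orthogonal to $S_j$. For small $v\in S_j^\perp$, the matrix

$$H'=H+\frac{vd'^T+d'v^T}{\|d'\|^2}-\frac{v^Td'}{\|d'\|^4}d'd'^T$$

is positive definite, agrees with $H$ on $S_j$, and satisfies $H'd=Hd+v$. Values and gradients on $x_1+S_j$ are unchanged. Hence so are the first $j$ steps and the direction $d$.

If $(A_{j+1})$ fails, then $\dim S_j^\perp\ge2$ and, by $(A_j)$,

$$v\in-Hd+HS_j+\mathbb Rg_1.$$

Because $\mathbb R^n=HS_j\oplus S_j^\perp$, this confines $v$ to a line.

If $(B_{j+1})$ fails, then $\dim S_j=j$, and the vector $w$ of $(B'_j)$ satisfies

$$0=g_{j+2}^Tw=g_{j+1}^Tw-\frac{g_{j+1}^Td}{d^THd+d'^Tv}\,d^THw.$$

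This holds for at most one value of $d'^Tv$. Thus a small $v$ outside two proper affine subspaces of $S_j^\perp$ proves the claim. □

Let $e_1,\dots,e_{K+1}$ be the standard basis of $\mathbb R^{K+1}$, and put $\bar e_k=e_1+\dots+e_k$. A *chain* is a $C^1$ function $h$ on $\mathbb R^{K+1}$, with numbers $a_1,\dots,a_K>0$, such that

$$z_1=0,\quad z_{k+1}=z_k+a_k\bar e_k\quad(k\le K),\qquad\nabla h(z_k)=-e_k\quad(k\le K+1).$$

It is *parabolic* if $h(z_k)-h(z_{k+1})=a_k/2$ for all $k\le K$. Its *gap* is $h(0)-\inf h$. We write $z^{(k)}$ for the $k$th coordinate of $z$, and note that $z_k^{(k)}=0$.

The next proof uses the adaptive rotation technique of oracle lower bounds [13, 14].

**Lemma 8.** *Let a rule have quadratic termination, let $h$ be a chain, and let $n\ge2K+1$. Suppose the chain is parabolic or the rule is gradient-only. Then there is an $n\times(K+1)$ matrix $U$ with orthonormal columns with the following property. On $f(x)=h(U^Tx)$, started at $x_1=0$ with steps $s_k=a_ku_k$, the rule has $\|g_k\|=1$ for $k\le K+1$, and*

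$$f(x_k+bu_k)=h(z_k+b\bar e_k)\qquad(b\in\mathbb R,\ k\le K),\tag{18}$$

*where $u_k=d_k/(-g_k^Td_k)$.*

*Proof.* Choose a unit vector $v_1$. At stage $k$, give the rule the data $f_k=h(z_k)$ and $g_k=-v_k$. After it returns $d_k$, put $x_{k+1}=x_k+a_ku_k$. Choose a unit vector $v_{k+1}$ orthogonal to $v_1,\dots,v_k,u_1,\dots,u_k$. We claim that

$$v_i^Tu_k=1\quad(i\le k),\qquad v_i^Tu_k=0\quad(i>k).\tag{19}$$

The second relation holds by construction. Suppose the first holds for $u_1,\dots,u_{k-1}$. For $i,j<k$, the number $y_i^Tu_j=(v_i-v_{i+1})^Tu_j$ is then $1$ if $i=j$ and $0$ otherwise. Let $\Pi$ be the orthogonal projector onto $\{u_1,\dots,u_{k-1}\}^\perp$, and put

$$H=\Pi+\sum_{i<k}\frac{y_iy_i^T}{a_i},\qquad Q(x)=f_1+g_1^Tx+\tfrac12x^THx.$$

If $x^THx=0$, then $x$ is a combination of $u_1,\dots,u_{k-1}$ orthogonal to $y_1,\dots,y_{k-1}$, so $x=0$. Thus $H$ is positive definite.

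Since $Hs_j=y_j$ for $j<k$, we have $\nabla Q(x_j)=g_j$ for $j\le k$. The earlier steps are exact for $Q$, because $g_{j+1}^Tu_j=0$, and they decrease $Q$ by $a_j/2$. Under either hypothesis, the data used by the rule are therefore those of its run on $Q$. Lemma 7 gives $y_i^Tu_k=0$ for $i<k$. With $v_k^Tu_k=1$, this proves (19).

Take $U=[v_1,\dots,v_{K+1}]$. Then $U^Tu_k=\bar e_k$ and $U^Tx_k=z_k$. So $f$ has the values and gradients that were supplied, and (18) holds. □

It remains to construct long chains with small gaps.

**Lemma 9.** *For every $K\ge1$ there is a $C^\infty$ parabolic chain with gap at most $5\sqrt K$ such that, for each $j\ge1$, $\nabla^jh$ has a Lipschitz constant depending only on $j$. On each ray $z_k+b\bar e_k$, the step $b=a_k$ satisfies (F) and (W).*

*Proof.* Define

$$1/a_k=1+k^{3/4}K^{-1/4}\quad(1\le k\le K),\qquad a_0=a_1,\quad a_{K+1}=a_K.$$

Then $a_k\le1$, $1\le a_{k-1}/a_k\le2$, and $\sum_{k=1}^Ka_k\le4\sqrt K$.

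Determine $w$ by $w^T\bar e_k=1/a_k$ for $1\le k\le K+1$. Its first coordinate lies in $[1,2]$ and its last is zero. For $2\le k\le K$, we have $0\le w^{(k)}\le\frac34((k-1)K)^{-1/4}$. Hence $\|w\|^2\le6$. The affine function $t=t(z)=1+w^Tz$ satisfies $t(z_k)=k$.

Fix $\psi\in C_c^\infty(\mathbb R)$ with $\psi(s)=s$ on $[-1,1]$ and $|\psi|\le2$. Fix a smooth $\chi\ge0$, supported in $(-1,1)$ and equal to $1$ near zero, with $\sum_{k\in\mathbb Z}\chi(t-k)=1$. For $1\le k\le K+1$, put $h_k=-\frac12\sum_{i=1}^{k-1}a_i$ and

$$M_k(z)=h_k+\frac{a_{k-1}}2(t-k)^2-\Big[1+\frac{a_{k-1}-a_k}{2a_k}(t-k)\Big]\psi(z^{(k)}).$$

Set $M_k=h_k=0$ for $k\le0$, and $M_k=h_k=h_{K+1}$ for $k>K+1$. Define

$$h(z)=\sum_{k\in\mathbb Z}\chi(t-k)M_k(z).$$

Near $z_k$ we have $h=M_k$, so $h(z_k)=h_k$ and $\nabla h(z_k)=-e_k$. At $z=z_k+\tau a_k\bar e_k$ with $0\le\tau\le1$, we have $t=k+\tau$, $z^{(k)}=\tau a_k$, and $z^{(k+1)}=0$. Substitution gives

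$$h(z)=M_k(z)=M_{k+1}(z)=h_k-a_k\tau+\tfrac12a_k\tau^2.$$

Thus the chain is parabolic. Its steps satisfy (F), and they satisfy (W) because $\rho\le1/2$.

On the slab $|t-i|<1$, where $i\in\mathbb Z$,

$$h-h_i=\sum_{|k-i|\le1}\chi(t-k)(M_k-h_i).$$

Each term is a function of $t-k$ and at most one coordinate $z^{(k)}$. Its derivatives of any given order are bounded independently of $i,k,K$, since its coefficients, including $h_k-h_i$, are bounded by $1$. As $\|w\|^2\le6$, the derivative bounds for $h$ follow.

Finally, $M_k\ge h_k-3$ wherever $\chi(t-k)\ne0$. So the gap is at most $2\sqrt K+3\le5\sqrt K$. □

**Lemma 10.** *For every $K\ge1$ there is a chain with gap at most $4(1+\log K)$, whose gradient has an absolute Lipschitz constant, and whose steps are the unique steps allowed by (F) and by (G).*

*If only (G) is required, the chain can also be $C^\infty$, with arbitrarily small Lipschitz constants for any finitely many derivatives $\nabla^jh$, $j\ge2$.*

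*Proof.* Use the coordinates

$$\zeta_k=z^{(k)}-z^{(k+1)},\qquad z^{(K+2)}:=0.\tag{20}$$

Then $z=\sum_k\zeta_k\bar e_k$, and the linear map $z\mapsto\zeta$ has norm at most $2$. Take $a_k=10$. The first $k-1$ of the $\zeta$-coordinates of $z_k$ equal $10$, and the rest vanish. Hence distinct $z_j$ are at least $5$ apart. Likewise, the line $z_k+\mathbb R\bar e_k$ is at distance at least $5$ from $z_j$ when $j\notin\{k,k+1\}$.

Fix a smooth $\theta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Let

$$\varphi(b)=\frac{(1-(b/10)^2)^2}{1+(b/10)^4}.$$

This function has bounded derivatives. It satisfies $\varphi(0)=1$, $\varphi'(0)=0$, and $\varphi'<0$ on $(0,10)$. Its only zero on $[0,\infty)$ is $10$.

Define $\nu_k$ by $\nu_k(0)=0$ and $\nu_k'(s)=\min\{\max\{s,0\},k^{-1/2}\}$. Put

$$B_k(z)=\theta(\|z-z_k\|)\Big[\nu_k\Big(\frac{\bar e_k^T(z-z_k)}{\sqrt k}\Big)-z^{(k)}\Big],$$

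$$h(z)=\sum_{k=1}^K\frac{2\varphi(\zeta_k)+\theta(\sqrt k\,\zeta_k)}{2k}+\sum_{k=1}^{K+1}B_k(z).$$

The first sum is separable in $\zeta$, with uniformly bounded second derivatives. Its gradient vanishes at every $z_k$. The $B_k$ have disjoint supports. The bracket in $B_k$ vanishes at $z_k$, and its gradient is $1$-Lipschitz, has norm at most $2$, and equals $-e_k$ at $z_k$. Therefore $h$ is a chain, and $\nabla h$ has an absolute Lipschitz constant. The gap bound follows from $h\ge-2$ and $h(0)=\frac32\sum_{k\le K}1/k$.

For $s\ge0$,

$$\theta(s)\Big[\nu_k(s)-\frac s{\sqrt k}+\frac1{2k}\Big]=\tfrac12\max\{k^{-1/2}-s,0\}^2.$$

Using this with $s=\sqrt k\,b$, we obtain for $b\ge0$

$$h(z_k+b\bar e_k)-h(z_{k+1})=\frac{\varphi(b)}k+\tfrac12\max\{k^{-1/2}-\sqrt k\,b,0\}^2+B_{k+1}(z_k+b\bar e_k).$$

On this ray $z^{(k+1)}=0$ and $\bar e_{k+1}^T(z-z_{k+1})=k(b-10)$. So the last term vanishes for $b\le10$ and is nonnegative afterwards. The right side thus has negative derivative on $[0,10)$, vanishes at $10$, and is positive elsewhere. This proves the first assertion.

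For the second assertion, take $R\ge1$ and $a_k=10R$, and use instead

$$h(z)=\sum_{k=1}^K\frac{\varphi(\zeta_k/R)}k+\sum_{k=1}^{K+1}\theta\Big(\frac{\|z-z_k\|}R\Big)\big(\|z-z_k\|^2-z^{(k)}\big).$$

The same separation shows that $h$ is a chain. Its gap is at most $\frac14+\sum_{k\le K}1/k$. By scaling, $\nabla^jh$ has Lipschitz constant $O(R^{1-j})$, uniformly in $K$.

On the $k$th ray, $h-h(z_{k+1})$ equals $\varphi(b/R)/k$ plus the $k$th and $(k+1)$st terms of the second sum. The latter term is nonnegative. The former is $\theta(\sqrt k\,b/R)(kb^2-b)\ge-1/(4k)$, and it is negative only if $b<1$, where $\varphi(b/R)>1/4$. Hence $10R$ is the unique global minimizer. Now take $R$ large. □

**Theorem 11.** *There are an absolute constant $c>0$ and constants $c_p>0$ with the following property. Let a rule have quadratic termination, and let $K\ge1$ and $n\ge2K+1$. In each case below, the rule has an unsuccessful run of length $K$ on some problem in $\mathbb R^n$ satisfying (2).*

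*(a) The search is (G), and $2(K+1)\le N$.*

*(b) The search is (W) or (F), and $K\le cN^2$. If $K\le c_p\min\{N,N_p\}^2$, then $\nabla^pf$ can also be $L_p$-Lipschitz.*

*(c) The rule is gradient-only, the search is (G) or (F), and $1+\log K\le cN$. Under (G), one may also prescribe arbitrary positive Lipschitz bounds for finitely many derivatives of order at least two.*

*Proof.* The rescaling $f(x)\mapsto\varepsilon rf(x/r)$ preserves strictly convex quadratics and the three line searches. We may therefore apply Lemma 8 to the rescaled rule and obtain

$$f(x)=\varepsilon r\,h(U^Tx/r),\qquad\|g_k\|=\varepsilon\quad(k\le K+1).$$

By (18), steps admissible for the chain are admissible for $f$. If $\nabla^jh$ is $\ell_j$-Lipschitz, then $\nabla^jf$ is $\varepsilon\ell_jr^{-j}$-Lipschitz, and the gap is multiplied by $\varepsilon r$. With $r=\ell_1\varepsilon/L$, condition (2) holds whenever $\ell_1\cdot\operatorname{gap}(h)\le N$.

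For (a), take $h=\frac12\sum_{k=1}^{K+1}(\zeta_k-1)^2$ in the coordinates (20), with $a_k=1$. This is the standard tridiagonal example; compare [15, Proposition 4.1]. It is a parabolic chain with exact steps, $\ell_1=4$, and gap $(K+1)/2$.

For (b), use Lemma 9. For its second part, take $r=\max\{\ell_1\varepsilon/L,(\ell_p\varepsilon/L_p)^{1/p}\}$. The remaining requirement is $5\sqrt K\,\varepsilon r\le\Delta$, which holds when $c_p$ is small enough.

For (c), use Lemma 10. □

**Theorem 12.** *The least complexities of rules with quadratic termination are those in Table 1. HSDY attains the gradient-only column. DS-HSDY attains the optimal order under (W), and with Step 3 it attains the whole last column.*

*If $\nabla^pf$ is also required to be $L_p$-Lipschitz, with $p\ge2$ and $L,L_p,\Delta$ fixed, then the least complexity under (W) is $\Theta(N_p^2)$ as $\varepsilon\to0$. Both HSDY and DS-HSDY attain it.*

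*Proof.* Theorems 5 and 11 give the table. As $\varepsilon\to0$, we have $N_p=o(N)$ and $N^{1+1/(2p)}=o(N_p^2)$. So Theorems 6 and 11(b) give the last assertion. □

**Remark 13.** Step 3 is needed for DS-HSDY under exact searches. On the first chain of Lemma 10, $\vartheta_k=\pm3/k-10<0$, according to the sign convention. Thus $\mu_k=0$, and DS-HSDY follows the exponentially long run of HSDY. The useful information lies in the negative part of $\vartheta_k$, which (9) discards and (8) tests.

## 5. Conclusion

We have determined the optimal dimension-free complexity of deterministic rules with quadratic termination under three standard line searches. With Wolfe steps and $\rho\le1/2$, every such rule needs order $\varepsilon^{-4}$ iterations in the worst case, and the self-adjusting hybrid method needs no more. With global exact steps, one test on function values reduces the optimal count from exponential to order $\varepsilon^{-2}$.

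Two restrictions in the lower bounds are necessary. The dimension must grow, because a rule may switch to steepest descent after $n$ steps. Information away from the iterates must also be restricted: a conjugate gradient method that makes a second search along $-g_k$, and restarts there whenever that point is strictly better, retains termination and needs $O(N)$ iterations. Randomized rules are not treated here.

## References

[1] Y. H. Dai and Y. Yuan, "An efficient hybrid conjugate gradient method for unconstrained optimization," *Annals of Operations Research*, vol. 103, pp. 33–47, 2001.

[2] Y. H. Dai, "New properties of a nonlinear conjugate gradient method," *Numerische Mathematik*, vol. 89, pp. 83–98, 2001.

[3] Y. Qiu, D. Cui, W. Xue, and G. Yu, "A self-adjusting spectral conjugate gradient method for large-scale unconstrained optimization," *Abstract and Applied Analysis*, Article ID 814912, 2013.

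[4] G. Li, C. Tang, and Z. Wei, "New conjugacy condition and related new conjugate gradient methods for unconstrained optimization," *Journal of Computational and Applied Mathematics*, vol. 202, pp. 523–539, 2007.

[5] J. Stoer, "On the relation between quadratic termination and convergence properties of minimization algorithms. Part I," *Numerische Mathematik*, vol. 28, pp. 343–366, 1977.

[6] M. J. D. Powell, "Nonconvex minimization calculations and the conjugate gradient method," in *Lecture Notes in Mathematics*, vol. 1066, pp. 122–141, Springer, 1984.

[7] R. Diao, "Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants," arXiv:2609.09686, 2026.

[8] S. Das Gupta, R. M. Freund, X. A. Sun, and A. Taylor, "Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses," arXiv:2301.01530, 2023.

[9] R. Chan-Renous-Legoubin and C. W. Royer, "A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression," *EURO Journal on Computational Optimization*, vol. 10, 2022.

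[10] A. Neumaier, M. Kimiaei, and B. Azmi, "Globally linearly convergent nonlinear conjugate gradients without Wolfe line search," *Numerical Algorithms*, 2024.

[11] M. J. D. Powell, "Restart procedures for the conjugate gradient method," *Mathematical Programming*, vol. 12, pp. 241–254, 1977.

[12] J. C. Gilbert and J. Nocedal, "Global convergence properties of conjugate gradient methods for optimization," *SIAM Journal on Optimization*, vol. 2, pp. 21–42, 1992.

[13] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, vol. 184, pp. 71–120, 2020.

[14] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[15] L. Ding, Q. Jin, J. Yang, and B. Zhou, "On the complexity of BFGS method for smooth convex optimization without strong convexity," arXiv:2608.16009, 2026.
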